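# Widening without overfitting: Bias, variance, and training-set overlap in over-parameterized random feature models

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a two-layer network with a frozen random first layer and Gaussian inputs, Rocks and Mehta found that the classical bias and variance both decrease once the width $N_p$ exceeds the number of training points $M$. We ask how much of this depends on the data. For ridge-less regression with Gaussian random features, we prove that both quantities are non-increasing for all $N_p\ge M+2$. This holds at every finite size, for any kernel, inputs and labels with an invertible kernel matrix and finite test error. We then find the form of the decrease. While the test error has a pole at the interpolation threshold, the bias is governed by a second pole at $N_p=\tau$, where $\tau\le M$ is the overlap between the subspaces spanned by two independent training sets. The correction is of order $(N_p-\tau)^{-2}$, uniformly down to $N_p=M+2$. The same two-pole law holds for two-layer networks with Gaussian first-layer weights, a nonlinear Lipschitz activation, sub-Gaussian inputs on the sphere and sub-Gaussian labels, when the ridge is removed after the proportional limit. With non-Gaussian weights, bias and variance can both increase at every width.

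## I. Introduction

In the double-descent picture, test error peaks when a model first becomes able to fit its training set and then falls as parameters are added [2]. How this second descent divides between bias and variance depends on what is averaged. Rocks and Mehta [1] argue for the classical convention, in which one averages over training sets while the random architecture stays fixed. For Gaussian inputs and a single-index teacher, their cavity calculation shows that the bias remains finite at the threshold and that bias and variance then decrease together.

Their solution has a feature that they do not discuss. Write $\alpha_p=N_p/M$. For $\alpha_p>1$ in the ridge-less limit, the formulas in their Appendix can be rearranged as

$$
\langle \mathrm{Bias}^2\rangle=\sigma_{\delta y^*}^2+\sigma_\beta^2\sigma_X^2\Big[\kappa^2+(\kappa^2+\Delta\varphi)\frac{\alpha_*}{\alpha_p-\alpha_*}\Big],\qquad \alpha_*=\alpha_f(1-\kappa)^2 . \tag{1}
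$$

The notation is theirs, and nothing on the right depends on the width except $\alpha_p$. The bias therefore has a pole at $\alpha_*$, outside the range in which the formula applies.

This paper asks what that pole is, and whether it and the joint decrease of bias and variance persist for data with no Gaussian description.

### A. Relation to Previous Work

The classical bias involves *two* training sets that share one hidden layer. Its limit follows from the fine-grained decompositions of Refs. [3–5] for isotropic data and Ref. [6] for Gaussian data with general covariance. Reference [5] also studies monotonicity of such limiting formulas. Reference [7] shows that width lowers the optimally regularized test error, under a Gaussian universality ansatz. The non-asymptotic test error formulas of Refs. [8, 9] require concentration assumptions on the data.

Results for general data mostly concern *one* training set. Jacot et al. [10] showed that the over-parameterized ridge-less predictor with Gaussian features has the kernel interpolant as its mean. Its fluctuation is given by an inverse Wishart moment, as in least-norm sketching [11]. Nonlinear neurons on fixed data are treated in Refs. [12, 13], and Holzmüller [14] gives a distribution-free lower bound on the error caused by noise. These results do not separate classical bias from classical variance.

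The missing ingredient is the covariance of two Gaussian least-squares solutions attached to two subspaces. For coordinate subspaces, exact formulas of this type appear in the ensemble analysis of Ref. [15]. Related asymptotic covariances for overlapping Wishart matrices appear in Ref. [16]. We treat subspaces at arbitrary angles, with an error bound that does not deteriorate at the threshold.

### B. Overview of Approach

We condition on the data and use only the randomness of the hidden layer. Monotonicity comes from a Rao–Blackwell argument. For the quantitative law, we write the fluctuation of the predictor as the derivative of a log-determinant. The covariance of two log-determinants then reduces to the angle between the null vectors of two correlated Gaussian matrices. This angle is bounded, even where the predictor has heavy tails, and the Kac–Rice formula controls its distribution. A neuron-by-neuron replacement carries the result to nonlinear networks.

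### C. Summary of Major Results

- With Gaussian features and $N_p\ge M+2$, ridge-less bias and variance are separately non-increasing in the width (Theorem 1).
- In the same setting, the excess bias is an average of terms proportional to $1/(N_p-\tau)$, up to a correction of the next order (Theorem 3).
- For independent training points, the share of the peak carried by the bias is bounded using only $M$ and the mean overlap (Corollary 4).
- Nonlinear two-layer networks on sub-Gaussian spherical data obey the same law in the proportional limit followed by the ridge-less limit (Theorem 5).
- Independence of the neurons alone does not give monotonicity (Sec. V C).

### D. Organization of Paper

Sections II and III define the models and the decomposition. Section IV states the results, Sec. V interprets them, and Sec. VI concludes. The main proofs are in the Supplemental Material, Secs. S1–S4.

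## II. Theoretical Setup

### A. Data Distribution

A training set $\mathcal D$ is a random collection of $M$ labeled points $(y_a,x_a)$. We do not assume that these points are independent, except where stated. A test input $x$ is drawn independently of $\mathcal D$, and its true label $y^*(x)$ is square integrable.

### B. Model Architectures

Both models predict $\hat y(x)=z(x)\cdot\hat w$ from $N_p$ hidden features, which are drawn independently of the data.

*Gaussian features model.* Let $k(x,x')=\psi(x)\cdot\psi(x')$ be a kernel, with $\psi(x)\in\ell^2$ and $\mathrm E_x|\psi(x)|^2<\infty$. We set
$$z(x)=W^T\psi(x)/\sqrt{N_p},$$
where $W$ has $N_p$ columns and independent standard normal entries. Each feature is thus a Gaussian process with covariance $k/N_p$ [10]. The map $\psi$ is arbitrary, and $\psi(x)$ need not resemble a Gaussian vector.

*Random nonlinear features model.* As in Ref. [1], up to normalization, $z_J(x)=\varphi(w_J\cdot x)/\sqrt{N_p}$ with independent $w_J\sim N(0,I_{N_f})$. Its kernel is $k(x,x')=\mathrm E_w[\varphi(w\cdot x)\varphi(w\cdot x')]$.

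### C. Fitting Procedure

Let $Z$ have rows $z(x_a)$. The fit parameters are $\hat w=Z^T(ZZ^T+\lambda)^{-1}y$. The Gaussian features model is taken at $\lambda=0$ unless stated otherwise. We assume that the kernel matrix $K=[k(x_a,x_b)]$ is invertible almost surely. Training sets whose labels all vanish are exempt from this assumption, since they give $\hat y=0$.

### D. Exact Solutions

Let $U$ be an orthonormal basis for the span of the $\psi(x_a)$, and let $P=UU^T$. Define

$$
b=\sum_a (K^{-1}y)_a\,\psi(x_a),\qquad a(x)=(I-P)\psi(x),\qquad v=\mathrm E_x|a(x)|^2 .
$$

The kernel interpolant is $\hat y_\infty(x)=b\cdot\psi(x)$. The interpolation constraints read $U^TW\hat w=\sqrt{N_p}\,U^Tb$. With $S=WW^T$, the minimum-norm solution gives

$$
\hat y=\hat y_\infty+\delta,\qquad \delta=a^TSU(U^TSU)^{-1}U^Tb . \tag{2}
$$

Since $W^Ta$ is independent of $U^TW$, the inverse Wishart mean yields, for $N_p\ge M+2$,

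$$
\mathrm E_W\delta=0,\qquad \mathrm E_W\delta^2=\frac{|a|^2|b|^2}{N_p-M-1}. \tag{3}
$$

We assume that the test error is finite, which means that $\mathrm E_{\mathcal D,x}\,\hat y_\infty^2<\infty$ and $A:=\mathrm E_{\mathcal D}[\,|b|^2v\,]<\infty$.

## III. Bias-Variance Decomposition

Following Ref. [1], we average over training sets first and over the hidden layer last:

$$
B(N_p)=\mathrm E_{W,x}\big[(\mathrm E_{\mathcal D}\hat y-y^*)^2\big],\qquad V(N_p)=\mathrm E_{W,x}\big[\mathrm{Var}_{\mathcal D}\,\hat y\big].
$$

Let $B_\infty$ and $V_\infty$ be the same quantities for $\hat y_\infty$. Equations (2) and (3) give

$$
B+V=B_\infty+V_\infty+\frac{A}{N_p-M-1},\qquad B=B_\infty+\mathrm E[\delta_1\delta_2]. \tag{4}
$$

Subscripts 1 and 2 refer to independent training sets that share $W$ and $x$. The first identity is the known one-training-set result. Our task is to evaluate the second.

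The answer involves three quantities, all determined by the infinite-width kernel:

$$
\tau=\mathrm{Tr}\,P_1P_2,\qquad
\Gamma=\mathrm E_x\big[(a_1\cdot a_2)(b_1\cdot b_2)+(a_1\cdot b_2)(a_2\cdot b_1)\big],\qquad
\Lambda=|b_1||b_2|\sqrt{v_1v_2}.
$$

We call $\tau\in[0,M]$ the *overlap* of the two training sets. The bracket in $\Gamma$ is half the Frobenius product of $a_1b_1^T+b_1a_1^T$ and $a_2b_2^T+b_2a_2^T$. Since $a\perp b$, it follows that

$$
|\Gamma|\le\Lambda,\qquad \mathrm E\Lambda^2=A^2,\qquad 0\le \mathrm E\Gamma\le A. \tag{5}
$$

## IV. Results

The letter $C$ denotes an absolute constant, which may change between occurrences.

### A. Gaussian Features Model

Throughout this subsection, the assumptions of Sec. II are in force and $N_p\ge M+2$.

**Theorem 1.** *The models of widths $N_p$ and $N_p+1$ can be coupled, independently of the data, so that the wider predictor is the conditional mean of the narrower one. Consequently,*
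$$B(N_p+1)\le B(N_p)\qquad\text{and}\qquad V(N_p+1)\le V(N_p).$$

The rate of decrease comes from the following estimate, which does not involve a data distribution.

**Proposition 2.** *Let $P_1,P_2$ be orthogonal projectors of rank $M$. Take $b_i$ in the range of $P_i$ and $a_i$ in its kernel, and define $\delta_i$ by Eq. (2). Then*

$$
\left|\mathrm E_W[\delta_1\delta_2]-\frac{(a_1\cdot a_2)(b_1\cdot b_2)+(a_1\cdot b_2)(a_2\cdot b_1)}{N_p-\tau}\right|\le C\,\frac{|a_1||b_1||a_2||b_2|}{(N_p-\tau)^2}.
$$

The distance $N_p-M$ from the threshold does not appear. The order of the error cannot be improved, as Eq. (3) shows when the two triples coincide. Averaging over $x$, $\mathcal D_1$ and $\mathcal D_2$ in Eq. (4) gives our main formula.

**Theorem 3.** *There is a remainder with $|\mathcal R|\le C\,\mathrm E[\Lambda/(N_p-\tau)^2]$ such that*

$$
B(N_p)=B_\infty+\mathrm E\Big[\frac{\Gamma}{N_p-\tau}\Big]+\mathcal R, \tag{6}
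$$

$$
V(N_p)=V_\infty+\frac{A}{N_p-M-1}-\mathrm E\Big[\frac{\Gamma}{N_p-\tau}\Big]-\mathcal R. \tag{7}
$$

At $N_p=M+2$, the test error exceeds its infinite-width value by exactly $A$. The next statement bounds the part of this peak that is bias.

**Corollary 4.** *Suppose the training points are independent, and let $\Delta=M-\mathrm E\tau$. Then at every width $N_p\ge M+2$,*
$$
B(N_p)-B_\infty\le CA\Big[\frac1{1+\Delta}+e^{-\Delta^2/(8M)}\Big].
$$

*Proof.* Since $N_p-\tau\ge2$, Eqs. (5) and (6) give $B-B_\infty\le C\,\mathrm E[\Lambda/(N_p-\tau)]$. Replacing one of the $2M$ points changes one projector by a difference of two projectors of rank at most one, so it changes $\tau$ by at most 1. McDiarmid's inequality gives $\Pr(\tau>\mathrm E\tau+\Delta/2)\le e^{-\Delta^2/(4M)}$. Split the expectation along this event, and use the Cauchy–Schwarz inequality with $\mathrm E\Lambda^2=A^2$. ∎

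### B. Random Nonlinear Features Model

We now take $M\to\infty$ with $N_p=\lceil\alpha_pM\rceil$. The data distribution may depend on $M$. For a fixed constant $C_0$, we assume the following.

1. The activation $\varphi$ is fixed, Lipschitz and not affine.
2. Training and test points are i.i.d., with $|x|=1$ and $N_f\le C_0M$.
3. The variables $y$ and $\sqrt M\,u\cdot x$, for every unit vector $u$, have sub-Gaussian norm at most $C_0$.

We set $y^*(x)=\mathrm E[y\mid x]$. The coordinates of $x$ may be dependent, and no teacher model is imposed.

**Theorem 5.** *Under assumptions 1–3, for all large $M$ there are bounded numbers $B_\infty,V_\infty\ge0$, $0\le A_*\le A_1$ and $\alpha_*\ge0$, independent of $\alpha_p$ and $\lambda$, such that for each fixed $\alpha_p>1$,*

$$
B=B_\infty+\frac{A_*}{\alpha_p-\alpha_*}+o(1),\qquad
V=V_\infty+\frac{A_1}{\alpha_p-1}-\frac{A_*}{\alpha_p-\alpha_*}+o(1). \tag{8}
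$$

*Here $\lim_{\lambda\to0}\limsup_{M\to\infty}|o(1)|=0$. The pole is at $\alpha_*=\mathrm E\tau/M$, and $\alpha_*\le1-c$ for a constant $c>0$ that depends only on $\varphi$.*

The amplitudes are $A_1=A/M$ and $A_*=\mathrm E\Gamma/M$. Like $B_\infty$ and $V_\infty$, they are computed from the network's kernel after setting the labels to zero on an event of vanishing probability (Sec. S4). Since $A_*\le A_1$ and $\alpha_*<1$, both leading expressions in Eq. (8) are non-increasing in $\alpha_p$. The one for the bias stays bounded as $\alpha_p\downarrow1$.

## V. Understanding the second descent

### A. The bias has its own threshold

A single fit must satisfy $M$ constraints, so its fluctuations are controlled by the spare width $N_p-M$. Averaging over training sets retains only the part of those fluctuations that two independent fits have in common. Two such fits share $\tau$ constraints, counted as the sum of the squared cosines between their subspaces. Proposition 2 shows that the spare width relevant to the bias is $N_p-\tau$.

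The cavity result (1) has exactly the form (8), which explains its pole as an overlap per training point. For general data, the overlap can be computed without labels:
$$\tau=\mathrm{Tr}\big(K_1^{-1}K_{12}K_2^{-1}K_{21}\big),$$
where $K_{12}$ is the kernel matrix between the two training sets.

If $\ell_k\in[0,1]$ are the eigenvalues of $\mathrm EP$ and $K$ is invertible, then $\sum_k\ell_k=M$, as in the conservation law of Ref. [17], and $\mathrm E\tau=\sum_k\ell_k^2$. The two poles are therefore separated on average by $\Delta=\sum_k\ell_k(1-\ell_k)$. This counts the directions that a training set captures only partly or only sometimes.

### B. Three definitions of bias correspond to three couplings

Reference [1] contrasts the classical bias with two alternatives. Each definition is a rule for coupling two fits.

In the fixed-design convention, the fits share their inputs and their hidden layer. Then $\tau=M$, and the pole lies at the interpolation threshold. In the ensemble convention, they have independent hidden layers. Then $\mathrm E[\delta_1\delta_2]=0$, and the bias does not depend on the width. In the classical convention, they share only the hidden layer, and the pole lies at their overlap. For Gaussian features, this accounts for all three behaviors without any model of the data.

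### C. Independent neurons do not guarantee monotonicity

Let the input be $e_1$ or $e_2$ with equal probability, with labels 1 and 0 respectively, and take $M=1$. Draw each ReLU neuron's weights independently and uniformly from $\{(1,1),(2,4)\}$. Let $f$ be the fraction of neurons of the second type.

Training on $e_2$ gives $\hat y=0$. Training on $e_1$ gives $\hat y(e_1)=1$ and $\hat y(e_2)=r(f)=(1+7f)/(1+3f)$. Hence

$$
B=V=\frac{1+\mathrm E\,r(f)^2}{8},\qquad (r^2)''=\frac{32-48(1+7f)}{(1+3f)^4}<0 .
$$

Deleting a random neuron perturbs $f$ without changing its conditional mean. By Jensen's inequality, both $B$ and $V$ strictly *increase* with every added neuron. The Gaussian assumption in Theorem 1 therefore cannot simply be dropped.

## VI. Conclusions

The joint decrease of bias and variance found in Ref. [1] does not require Gaussian data. With Gaussian features it holds at finite size, and the width dependence of the bias is set by the overlap of two independent training sets. Nonlinear networks inherit the same law asymptotically under the assumptions of Theorem 5.

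Our results concern the over-parameterized regime with a frozen hidden layer. The estimates that reach to within two neurons of the threshold are proved only for Gaussian features. It remains open whether they extend to nonlinear neurons with a suitably small ridge, and what replaces the overlap when the hidden layer is trained.

---

# Supplemental Material

We write $p=N_p$. In Secs. S2 and S3, all implied constants are absolute.

## S1. Coupling of Consecutive Widths (Theorem 1)

Let $W$ have $p+1$ columns. Let $O$ be an independent, uniformly distributed $(p+1)\times p$ matrix with orthonormal columns. Then $WO$ is a standard Gaussian hidden layer of width $p$.

Fix $W$ and $\mathcal D$, and put $Q=U^TW$ and $\beta=U^Tb$. The wide and narrow predictors are $\psi^TW\xi$ and $\psi^TW\xi_O$, where
$$\xi=Q^+\beta,\qquad \xi_O=O(QO)^+\beta .$$
The reflection $\Omega=2Q^+Q-I$ satisfies $Q\Omega=Q$. Hence $\xi_{\Omega O}=\Omega\xi_O$, and
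$$\tfrac12(\xi_O+\xi_{\Omega O})=Q^+Q\,\xi_O=\xi .$$
The matrices $\Omega O$ and $O$ have the same law, and the predictors are square integrable by Eq. (3). Therefore $\mathrm E_O\,\hat y_{WO}=\hat y_W$ for almost every $(W,\mathcal D,x)$.

Squared bias and variance are convex functionals of the function $(\mathcal D,x)\mapsto\hat y$. Since the same $O$ serves all training sets, Jensen's inequality over $O$ gives both conclusions. ∎

## S2. Correlated Gaussian Matrices

Two standard Gaussian matrices $Q,Q'$ have *row correlations* $\sqrt{s_j}$ if the pairs $(Q_{jk},Q'_{jk})$ are independent, jointly normal, and have correlation $\sqrt{s_j}$.

### A. Angle Between Null Vectors

**Lemma S1.** *Let $Q,Q'$ be $(p-1)\times p$ with $s_j\in[0,1)$. Let $u,u'$ be their unit null vectors, with independent random signs. Put $t=u\cdot u'$ and $m=p-\sum_js_j$. If $m$ exceeds an absolute constant, then both $\mathrm E\,t^2$ and $\mathrm E[t^2/(1-t^2)]$ equal $1/m+O(m^{-2})$.*

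*Proof.* We use the Kac–Rice formula [18]. Let $F$ be a smooth Gaussian map from a compact manifold to a Euclidean space of the same dimension. Suppose its law is nondegenerate at each point and its zeros are almost surely nondegenerate. Then the intensity of its zeros is the density of $F$ at 0 multiplied by $\mathrm E[\,|\det dF|\mid F=0]$.

Apply this to $(u,u')\mapsto(Qu,Q'u')$ on the product of two spheres. This map has exactly four zeros almost surely, all nondegenerate. The density of $t$ is therefore proportional to

$$
(1-t^2)^{(p-3)/2}\prod_j(1-s_jt^2)^{-1/2}\,J(t), \tag{S1}
$$

where
$$J(t)=\mathrm E\big[\,|\det Q|_{u^\perp}|\;|\det Q'|_{u'^\perp}|\ \big|\ Qu=Q'u'=0\big].$$

To bound $J$, choose coordinates with $u=e_1$ and $u'=te_1+\sqrt{1-t^2}\,e_2$. Put $e=e_2$ and $e'=-\sqrt{1-t^2}\,e_1+te_2$. After conditioning, the pairs $((Qe)_j,(Q'e')_j)$ remain independent and centered normal. Gaussian regression shows that each has
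$$\text{both variances equal to }\ \frac{1-s_j}{1-s_jt^2},\qquad\text{and correlation }\ \sqrt{s_j}\,t .$$

Expand the two determinants along $Qe$ and $Q'e'$. The cofactors depend only on the last $p-2$ columns, so they are independent of the conditioning and their law does not depend on $t$. Given the cofactors, the determinants are centered normal variables with a correlation $r$ satisfying $|r|\le|t|$. Each variance lies between its value at $t=0$ and $(1-t^2)^{-1}$ times that value.

For standard normals of correlation $r$, we have $\mathrm E|XX'|=\frac2\pi(\sqrt{1-r^2}+r\arcsin r)$, and the bracket lies in $[1,1+r^2]$. Thus

$$1\le J(t)/J(0)\le(1-t^2)^{-2}. \tag{S2}$$

Next, with $\omega=t^2/(1-t^2)$,

$$
0\le\log(1-st^2)-s\log(1-t^2)=\sum_{k\ge2}\frac{s-s^k}{k}\,t^{2k}\le(1-s)\,\omega^2 .
$$

Since $\sum_j(1-s_j)\le m$, Eqs. (S1) and (S2) show that the density of $t$ is proportional to
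$$(1-t^2)^{(m-7)/2}e^{-\eta(t)},\qquad 0\le\eta\le2\omega+m\omega^2 .$$

Let $\mathrm E_0$ denote the law with $\eta=0$, under which $t^2$ is $\mathrm{Beta}(\frac12,\frac{m-5}2)$. Then $\mathrm E_0t^2=1/(m-4)$, $\mathrm E_0\omega=1/(m-7)$, and $\mathrm E_0\omega^k=O(m^{-k})$ for $k\le3$. It follows that $\mathrm E_0\eta=O(m^{-1})$ and $\mathrm E_0[\omega\eta]=O(m^{-2})$. Finally,

$$
\mathrm E_0[t^2(1-\eta)]\le \mathrm E\,t^2\le \mathrm E\,\omega\le\frac{\mathrm E_0\omega}{1-\mathrm E_0\eta},
$$

and both ends equal $1/m+O(m^{-2})$. ∎

### B. Covariance of Log-Determinants

Let $L(Q)=\frac12\log\det QQ^T$. For $M\times p$ matrices with row correlations $\sqrt{s_i}$, define the symmetric function
$$g(s_1,\dots,s_M)=\mathrm{Cov}\big(L(Q),L(Q')\big).$$
Subscripts on $g$ denote partial derivatives.

**Lemma S2.** *Let $s\in(0,1)^M$, $n=p-\sum_is_i$ and $d_{ij}=\max(1-s_i,1-s_j)$. If $n$ exceeds an absolute constant, then*

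$$
g_i=\frac1{2n}+O(n^{-2}),\qquad 0\le g_{ij}\le\frac{C}{n^2d_{ij}},\qquad \Big|\frac{g_i-g_j}{s_i-s_j}\Big|\le\frac{C}{n^2d_{ij}}\quad(s_i\ne s_j).
$$

*Proof. First derivatives.* Let $h$ be row $i$ of $Q$, and let $N$ project onto the orthogonal complement of the other rows. Then $L(Q)$ is $\log|Nh|$ plus a function of those rows. Rotational invariance gives $\log|Nh|=\mathrm E_u\log|u\cdot h|+\text{const}$, where $u$ is uniform on the unit sphere of the range of $N$. Define $h'$ and $u'$ in the same way from $Q'$.

For standard normals of correlation $r$, we use the classical identity

$$
\mathrm{Cov}(\log|X|,\log|X'|)=\tfrac12\arcsin^2r=\sum_{k\ge1}\gamma_kr^{2k},\qquad \gamma_k=\frac{4^{k-1}}{k^2\binom{2k}k}.
$$

Here $\gamma_1=\frac12$ and $0<k\gamma_k\le\frac12$. Conditioning on the other rows of both matrices shows that $g(s)$ equals $\frac12\mathrm E\arcsin^2(\sqrt{s_i}\,t)$ plus a term independent of $s_i$. Here $t=u\cdot u'$, and its law does not depend on $s_i$. Therefore
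$$\tfrac12\,\mathrm E\,t^2\le g_i\le\tfrac12\,\mathrm E\,\frac{t^2}{1-t^2}.$$
We may generate $u$ and $u'$ as null vectors by deleting row $i$ and appending $p-M$ independent rows to each matrix. Lemma S1 then applies with $m=n+s_i$ and gives the first estimate.

*Second derivatives.* Expand $L$ in Hermite polynomials and group terms by their degree in each row. Only even degrees occur, because $L$ is even in each row. By Mehler's formula, $g$ is a power series in $s$ with nonnegative coefficients. Hence $g_i$ is nondecreasing and convex in $s_j$, so
$$0\le(1-s_j)\,g_{ij}(s)\le\lim_{s_j\uparrow1}g_i-g_i(s)=O(n^{-2}).$$
The last step uses the first estimate, since $n$ changes by at most 1. Exchanging $i$ and $j$ completes the second estimate.

*Divided differences.* If $|s_i-s_j|\ge d_{ij}/2$, the third estimate follows from the first. Otherwise, join $s$ by a segment to the point with $s_i$ and $s_j$ exchanged. Along this segment $n$ is constant, and $1-s_i$ and $1-s_j$ both stay above $d_{ij}/2$. By symmetry, $g_i$ takes the values $g_i(s)$ and $g_j(s)$ at the two ends. The mean value theorem and the second estimate give the claim. ∎

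## S3. Covariance of Two Fits (Proposition 2)

By homogeneity, take $a_i,b_i$ to be unit vectors. Put $n=p-\tau\ge2$. If $n$ is below any fixed constant, the claim follows from $|\mathrm E\,\delta_1\delta_2|\le1$, which is a consequence of Eq. (3). We therefore assume that $n$ is large.

All the vectors and subspaces lie in a finite-dimensional space, whose dimension we may take to be at least $2M+2$. Rotations act continuously on Gaussian $L^2$, so both sides of the claim vary continuously when the second triple is rotated. We may thus assume that the eigenvalues $s_i$ of $Y=U_1^TP_2U_1$ are distinct and lie in $(0,1)$. Choose the columns $u_i$ of $U_1$ so that $Y$ is diagonal. Note that $\sum_is_i=\tau$.

**Reduction to $g$.** For $k=1,2$, rotate $U_k$ through an angle $\theta_k$ in the plane that carries $b_k$ toward $a_k$. At $\theta_k=0$ we have $\dot U_k=a_kb_k^TU_k$, and Eq. (2) gives
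$$\partial_{\theta_k}L(U_k^TW)=\delta_k .$$
At other angles the derivative is a rotated copy of $\delta_k$, which is continuous in $L^2$. The differentiation is therefore valid in $L^2$.

In bases of principal vectors, $U_1^TW$ and $U_2^TW$ have row correlations $\sqrt{s_i}$. Hence $\mathrm E\,\delta_1\delta_2=\partial_{\theta_1}\partial_{\theta_2}g$. Write $Y^{(1)}$, $Y^{(2)}$ and $Y^{(12)}$ for the derivatives of $Y$ at zero. Second-order eigenvalue perturbation theory yields

$$
\mathrm E\,\delta_1\delta_2=\sum_ig_iY^{(12)}_{ii}+\sum_{i,j}g_{ij}Y^{(1)}_{ii}Y^{(2)}_{jj}+\sum_{i\ne j}\frac{g_i-g_j}{s_i-s_j}\,Y^{(1)}_{ij}Y^{(2)}_{ij}. \tag{S3}
$$

**Main term.** Let $\dot P_2=a_2b_2^T+b_2a_2^T$, which has operator norm 1. The matrix $Y^{(12)}$ is $U_1^Tb_1a_1^T\dot P_2U_1$ plus its transpose. Its trace norm is at most 2, and
$$\mathrm{Tr}\,Y^{(12)}=2\big[(a_1\cdot a_2)(b_1\cdot b_2)+(a_1\cdot b_2)(a_2\cdot b_1)\big].$$
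By Lemma S2, the first sum in Eq. (S3) is the claimed main term plus $O(n^{-2})$.

**Remainder.** Each first derivative has the form $Y^{(k)}=\zeta\beta^T+\beta\zeta^T$, where $\beta=U_1^Tb_k$ has norm at most 1. For $k=1$ and $k=2$ respectively,
$$\zeta_i=a_1\cdot(I-P_1)P_2u_i\qquad\text{and}\qquad \zeta_i=a_2\cdot(I-P_2)u_i .$$
The vectors $(I-P_1)P_2u_i$ are mutually orthogonal, with squared lengths $s_i(1-s_i)$. The vectors $(I-P_2)u_i$ are mutually orthogonal, with squared lengths $1-s_i$. In both cases, Bessel's inequality gives $\zeta_i=\sqrt{1-s_i}\,\tilde\zeta_i$ with $|\tilde\zeta|\le1$.

Thus $|Y^{(k)}_{ij}|\le\sqrt{d_{ij}}\,E^{(k)}_{ij}$, where $E^{(k)}_{ij}=|\tilde\zeta_i\beta_j|+|\tilde\zeta_j\beta_i|$ has trace and Frobenius norm at most 2. Since also $\sqrt{d_{ii}d_{jj}}\le d_{ij}$, Lemma S2 bounds each of the last two sums in Eq. (S3) by $Cn^{-2}$. ∎

## S4. Random Nonlinear Features Model (Theorem 5)

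Constants may now depend on $\varphi$, $C_0$ and $\alpha_p$. We use Lindeberg's replacement method, applied to neurons where Ref. [19] applies it to data points.

### A. Typical Data

Stack two training sets (blocks 1 and 2) and $M$ test points (block 0) into a $3M\times N_f$ matrix $X$. Standard sub-Gaussian estimates [20] show that $\|X\|$ and $|y|/\sqrt M$ have bounded moments of every order. A union bound shows that $|x_a\cdot x_b|\le M^{-1/4}$ for all $a\ne b$, with probability tending to 1.

Let $\mu=\mathrm E\,\varphi(w\cdot x)$, which does not depend on $x$. The Hermite expansion of $\varphi$ gives
$$k(x,x')=\mu^2+\sum_{j\ge1}\varphi_j^2\,(x\cdot x')^j .$$
A Lipschitz function that is not affine is not a polynomial, so $\varphi_j\ne0$ for some $j\ge5$. Every term of the sum is a positive semidefinite kernel. By diagonal dominance of term $j$, the Gram matrix of $k-\mu^2$ on all $3M$ points is at least $c_0I$, where $c_0=\varphi_j^2/2$, with probability tending to 1.

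Call a training set *regular* if $K-\mu^2\mathbf 1\mathbf 1^T\succeq c_0I$. The quantities $B_\infty$, $V_\infty$, $A$ and $\Gamma$ in Theorem 5 are defined with the labels of irregular sets replaced by zero. Then $|b|^2\le|y|^2/c_0$ and $v\le k_0:=k(x,x)$, so $A=O(M)$.

### B. Replacing One Neuron at a Time

Fix $\lambda>0$. Let $f_1,f_2\in\mathbb R^M$ be the predictions of the two fits on block 0. Then
$$B=\tfrac1M\,\mathrm E\big[f_1\cdot f_2-2f_1\cdot y^*+|y^*|^2\big],\qquad V=\tfrac1M\,\mathrm E\big[f_1\cdot f_1-f_1\cdot f_2\big].$$

Condition on the data. A neuron is then a vector $h\in\mathbb R^{3M}$ with blocks $h_0,h_1,h_2$. In both models we can write $h=\mu\epsilon\mathbf 1+h^\circ$:

- For a nonlinear neuron, $\epsilon=1$ and $h^\circ=\varphi(Xw)-\mu\mathbf 1$.
- For a Gaussian neuron, $\epsilon\sim N(0,1)$ and $h^\circ$ is an independent Gaussian vector with the same covariance as in the nonlinear case.

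In each case $h^\circ$ is a centered, $O(\|X\|)$-Lipschitz function of a standard Gaussian vector. In the second case, this follows from the Gaussian Poincaré inequality applied to the first. The matrix $\mathrm E\,hh^T$ is the same in both models.

Consider a network of $p-1$ neurons of mixed types. Its feature blocks are $Z_i=\mu\mathbf 1\gamma^T+Z_i^\circ$, with $\gamma_J=\epsilon_J/\sqrt p$. In this subsection, $O(1)$ means bounded by a polynomial in $\|X\|$, $\|Z^\circ\|$, $1/|\gamma|$, $|y|/\sqrt M$ and $|y^*|/\sqrt M$, with coefficients that may depend on $\lambda$. Each fixed moment of these variables is bounded as $M\to\infty$.

Put $G_i=(Z_iZ_i^T+\lambda)^{-1}$ and $H_i=Z_0Z_i^TG_i$, so that $f_i=H_iy_i$. We claim that

$$
\|H_i\|,\qquad \mu^2\,\mathbf 1^TG_i\mathbf 1,\qquad |\mu|\,|H_i\mathbf 1-\mathbf 1|\qquad\text{are all } O(1). \tag{S4}
$$

To see this, let $m_i=Z_i\gamma/|\gamma|$. Then $m_i=\mu|\gamma|\mathbf 1+O(1)$ in Euclidean norm, and in particular $|m_0|\le|m_i|+O(1)$. Splitting off the direction $\gamma$ gives
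$$Z_iZ_i^T+\lambda=m_im_i^T+D_i,\qquad Z_0Z_i^T=m_0m_i^T+D_{0i},$$
where $D_i$ is positive definite and $D_i$, $D_i^{-1}$, $D_{0i}$ have norm $O(1)$. The Sherman–Morrison formula gives
$$|G_im_i|\le\frac{O(1)}{1+|m_i|},\qquad 0\le1-m_i^TG_im_i\le\frac{O(1)}{1+|m_i|^2}.$$
Hence $H_i=m_0(G_im_i)^T+D_{0i}G_i$ and $H_im_i-m_0$ are both $O(1)$, which proves Eq. (S4).

Now add one neuron $h$. Another use of the Sherman–Morrison formula shows that $f_i$ changes by

$$
\frac{\sqrt M}{p}\,q_i\,l_i\,r_i,\qquad q_i=\frac1{1+h_i^TG_ih_i/p},\qquad l_i=\frac{h_i^TG_iy_i}{\sqrt M},\qquad r_i=h_0-H_ih_i .
$$

By Eq. (S4), the vectors $G_i^{1/2}h_i$ and $r_i$ have means of norm $O(1)$ and are $O(1)$-Lipschitz functions of a Gaussian vector. Their projections on unit vectors therefore have fourth moments $O(1)$. By the Poincaré inequality, $h_i^TG_ih_i/p$ and $r_i\cdot r_j/M$ have means $O(1)$ and variances $O(1/M)$.

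The change in $f_1\cdot f_2$ is

$$
\frac Mp\Big[q_1\,l_1\,\frac{r_1\cdot f_2}{\sqrt M}+q_2\,l_2\,\frac{r_2\cdot f_1}{\sqrt M}\Big]+\frac{M^2}{p^2}\,l_1l_2\;q_1q_2\,\frac{r_1\cdot r_2}{M}.
$$

Each term is a product of two linear forms in $h$, both with fourth moments $O(1)$, and one of the factors $q_1$, $q_2$ or $q_1q_2\,r_1\cdot r_2/M$. Each such factor is within $O(M^{-1/2})$ in $L^2$ of a number that depends on the law of $h$ only through $\mathrm E\,hh^T$.

By the Cauchy–Schwarz inequality, the two types of neuron give expected changes that differ by $O(M^{-1/2})$. The same argument applies to $f_1\cdot f_1$ and $f_1\cdot y^*$. Sum over the $p$ replacements, divide by $M$, and average over the data. At fixed $\lambda$, the values of $B$ and $V$ in the two models then differ by $O(M^{-1/2})$.

Equation (S4) also bounds the moments of $|f_i|^2/M$. Setting the labels of irregular training sets to zero therefore changes $B$ and $V$ by a quantity that vanishes as $M\to\infty$.

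### C. Removing the Ridge

We now work with Gaussian features and a regular training set, and constants no longer depend on $\lambda$. The smallest eigenvalue $\sigma$ of $ZZ^T$ is at least $c_0$ times that of $U^TSU/p$. The latter is a Wishart matrix independent of the data. For $\alpha_p>1$, each fixed negative moment of its smallest eigenvalue is bounded as $M\to\infty$ [21].

The difference $d=\hat w_\lambda-\hat w_0$ satisfies
$$|Zd|\le\lambda|y|/\sigma,\qquad |d|\le\lambda|y|/\sigma^{3/2}.$$
On the test block, it changes the predictions by $K_{01}K^{-1}Zd$ plus a vector with entries $a(x)^TWd/\sqrt p$. Given the data and $Z$, each of these entries has mean square at most $k_0|d|^2/p$.

The proof of Eq. (S4) also applies to the kernel matrices, with $m_i=\mu\mathbf 1$ and $D_1=K-\mu^2\mathbf 1\mathbf 1^T\succeq c_0I$. It bounds $\|K_{01}K^{-1}\|$ by a polynomial in $\|X\|$. Hence $\mathrm E(\hat y_\lambda-\hat y_0)^2=O(\lambda^2)$, uniformly for large $M$.

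The same norm bound shows that $B_\infty$ and $V_\infty$ are bounded. By Eq. (4), so are the ridge-less $B$ and $V$. Removing the ridge therefore changes $B$ and $V$ by $O(\lambda)$.

### D. Location of the Pole

Apply Theorem 3. Since $p-\tau\ge(\alpha_p-1)M$ and $A=O(M)$, its remainder is $O(1/M)$. Changing one data point changes $\tau$ by at most 1, so the Efron–Stein inequality gives $\mathrm{Var}\,\tau\le M$. Together with Eq. (5), this yields

$$
\mathrm E\Big[\frac\Gamma{p-\tau}\Big]=\frac{\mathrm E\Gamma}{p-\mathrm E\tau}+O(M^{-1/2}).
$$

This proves Eq. (8), and Eq. (5) gives $0\le A_*\le A_1$.

Finally, with probability tending to 1, the joint kernel matrix of the two training sets is at least $c_0I$, and so is its Schur complement. On that event,

$$
M-\tau=\mathrm{Tr}\big[K_1^{-1}(K_1-K_{12}K_2^{-1}K_{21})\big]\ge c_0\,\mathrm{Tr}\,K_1^{-1}\ge c_0M/k_0 .
$$

Since $\tau\le M$ always, we obtain $\alpha_*\le1-c_0/(2k_0)$ for all large $M$. ∎
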